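# The limits of approximation and reformulation for big-bucket lot-sizing in remanufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lot-sizing with separate manufacturing and remanufacturing setups when several items share a remanufacturing resource with constant capacity and no setup times. Costs may vary over time and are encoded in binary, and the number of items is part of the input. For every $\varepsilon>0$, we prove that the problem with $T$ periods is NP-hard to approximate within $T^{1-\varepsilon}$, even if each item has at most one positive setup cost. For that class, a factor $T+1$ is achievable. The problem is also NP-hard to approximate within any fixed power of the number of items. We then prove, without complexity assumptions, that cost-independent extended reformulations need $2^{T^{\Omega(1)}}$ inequalities to guarantee an integrality gap of $T^{1-\varepsilon}$. The main tool is a new gap construction for monotone circuits. It also gives optimal inapproximability exponents for minimum monotone circuit satisfiability and for the sparsest nonnegative solution of a linear system.

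## 1. Introduction

In a hybrid production system, demand is met either by making new products or by restoring returned ones. The basic planning model is the economic lot-sizing problem with remanufacturing and separate setups (ELSRs). Syed Ali et al. (2018) analysed reformulations and flow cover inequalities for its single-item version. As the next step, they proposed the case in which several items share a remanufacturing resource with constant capacity and no setup times. They noted that this case arises in small firms serving several manufacturers, and expected further strong inequalities to be found for it.

We denote this problem by BB-ELSRs, where BB stands for big bucket. We ask how strong a tractable lower bound for it can be, whatever inequalities or additional variables are used.

### 1.1. Literature review

Teunter et al. (2006) studied single-item models with joint and separate setups. Retel Helmrich et al. (2014) proved NP-hardness and developed shortest path reformulations, and Arulselvan et al. (2021) ruled out a fully polynomial approximation scheme unless P = NP. These results are consistent with solutions and bounds within one percent of optimality. Sahling (2013) proposed column generation for a capacitated problem with several items. Doostmohammadi and Akartunalı (2018) derived two-period inequalities for big-bucket problems without returns.

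Our analysis passes through the problem of satisfying a monotone circuit with the fewest true inputs. With $n$ inputs, the hardness factors known to us are of the form $n^{o(1)}$ (Alekhnovich et al., 2001; Dinur and Safra, 2004; Hirahara, 2022). Amaldi and Kann (1998) obtained subpolynomial factors for sparse real solutions of linear systems. Umans (1999) and Ta-Shma et al. (2007) obtained polynomial factors when the circuit computes a monotone function but may contain negations. Our reduction to lot-sizing requires a circuit without negations.

We borrow three ideas. Encoding a witness by its neighbourhood in an expanding graph is due to Umans (1999). Taking a conjunction over a perfect family of hash functions follows Marx (2013), who proved parameterized inapproximability for monotone circuits. Amplifying a gap by composition appears in Alekhnovich et al. (2001). Our construction charges for every prefix of the witness, which allows a monotone circuit of polynomial size to recover it one bit at a time.

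### 1.2. Contributions and outline of the paper

For every $\varepsilon>0$, we establish the following.

i) BB-ELSRs is NP-hard to approximate within $T^{1-\varepsilon}$, even with at most one positive setup cost per item. The exponent is optimal for this class.

ii) With $k$ items and $\nu$ positive setup costs, it is NP-hard to approximate within $\max\{\nu^{1-\varepsilon},k^{1/\varepsilon}\}$, even with capacity 2. The exponent of $\nu$ is optimal.

iii) Cost-independent reformulations with worst-case integrality gap at most $T^{1-\varepsilon}$ have size $2^{T^{\Omega(1)}}$.

These results use an unbounded number of items and time-varying costs. They also use one exponentially large unit cost, of polynomial encoding length, to prohibit certain activities. This cost is unnecessary if prohibitions can be stated as zero upper bounds.

Section 2 gives the formulation and the upper bounds. Section 3 represents linear systems by production plans, and Section 4 constructs systems with a large gap. Sections 5 and 6 prove the main results. Section 7 discusses the remaining questions.

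## 2. Problem definition and formulation

Let $[n]=\{1,\dots,n\}$. For item $j\in[k]$ and period $t\in[T]$, we use the following notation.

**Decision variables**

- $x^r_{jt},x^m_{jt}$: quantities remanufactured and manufactured;
- $y^r_{jt},y^m_{jt}$: the corresponding setup indicators;
- $I^r_{jt},I^s_{jt}$: closing inventories of returns and serviceable products.

**Parameters** (nonnegative integers)

- $d_{jt},r_{jt}$: demands and returns;
- $K^r_{jt},K^m_{jt}$: setup costs;
- $p^r_{jt},p^m_{jt},h^r_{jt},h^s_{jt}$: unit production and holding costs;
- $C$: remanufacturing capacity in every period.

BB-ELSRs is the following problem, with constraints imposed for all $j$ and $t$:

$$Z=\min\sum_{j,t}\left(K^r_{jt}y^r_{jt}+K^m_{jt}y^m_{jt}+p^r_{jt}x^r_{jt}+p^m_{jt}x^m_{jt}+h^r_{jt}I^r_{jt}+h^s_{jt}I^s_{jt}\right)\tag{1}$$

$$I^r_{jt}=I^r_{j,t-1}+r_{jt}-x^r_{jt},\qquad I^s_{jt}=I^s_{j,t-1}+x^r_{jt}+x^m_{jt}-d_{jt},\tag{2}$$

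$$x^r_{jt}\le\min\Big\{\sum_{u\le t}r_{ju},\sum_{u\ge t}d_{ju}\Big\}y^r_{jt},\qquad x^m_{jt}\le\Big(\sum_{u\ge t}d_{ju}\Big)y^m_{jt},\tag{3}$$

$$\sum_{j}x^r_{jt}\le C,\tag{4}$$

$$x,I\ge0,\qquad y\text{ binary},\qquad I^r_{j0}=I^s_{j0}=0.\tag{5}$$

A solution of (2)–(5) is called a *plan*. A plan always exists, since all demand can be manufactured. Let $\nu$ be the number of positive setup costs, and let $\sigma$ be the largest number of them belonging to one item. We assume $\nu\ge1$, since otherwise the problem is a linear program.

The following bounds, obtained by standard rounding, are our benchmark.

**Proposition 1.** *BB-ELSRs can be approximated in polynomial time within $\min\{\nu,\sigma(T+1)\}$.*

*Proof.* By enumeration, we may assume that we know the largest setup cost $\tau$ paid by an optimal plan, with $\tau=0$ if none is paid. Open all setups of cost at most $\tau$ and solve the remaining linear program. The setup cost is at most $\nu\tau$ and the linear cost is at most $Z-\tau$. This gives the first bound.

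For the second bound, consider each item and each threshold $\tau'\le\tau$ that is zero or one of its setup costs. Take the polytope of single-item plans in which exactly the setups of cost at most $\tau'$ are open. Give such a plan a surrogate cost of $\tau'$ plus its linear cost.

Choose a convex combination of these plans for each item, minimizing total surrogate cost subject to (4). This is a linear program of polynomial size (Balas, 1998), and its value is at most $Z$. Fix the resulting single-item plans and reoptimize their weights. A basic optimum has at most $k+T$ positive weights, so at most $T$ items use more than one plan.

For these items, use the combined quantities and open all setups of cost at most $\tau$. Every other item costs at most $\sigma$ times its surrogate cost. The total is at most $\sigma Z+T\sigma\tau\le\sigma(T+1)Z$. ∎

## 3. Linear systems as production plans

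An item can carry a number through time by holding it alternately as returns and as serviceable stock. Each transfer uses the shared resource, so capacity constraints can impose linear inequalities on these numbers.

Consider a feasible system

$$E\xi\le e,\qquad \xi\in[0,1]^J,\tag{6}$$

with $R$ rows, entries of $E$ in $\{0,\pm1\}$, and integer $e$. Variables that occur in no row are always deleted. Let $n_i^+$ and $n_i^-$ count the positive and negative entries of row $i$. The *span* of a variable is the interval of rows from its first occurrence to its last. For weights $w\in\mathbb Z_+^J$, we write $w(\operatorname{supp}\xi)=\sum_{v:\xi_v>0}w_v$.

**Proposition 2.** *Partition $J$ into $k-1$ classes, each consisting of variables with disjoint spans. Choose integers*

$$T\ge4R,\qquad C\ge\max_i\max\{n_i^+,n_i^-,e_i+n_i^-\},\qquad H\ge3^{4kT}\sum_v w_v.$$

*We can construct in polynomial time an instance with $k$ items, $T$ periods and capacity $C$ such that:*

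(i) *Demands and returns do not depend on $w$. Unit production and holding costs belong to $\{0,H\}$. Each variable $v$ contributes one setup cost $w_v$ to the item representing its class, and all other setup costs are zero.*

(ii) *Every solution $\xi$ of (6) gives a plan, independent of $w$, with zero final inventories and cost $w(\operatorname{supp}\xi)$.*

(iii) *$Z=\min\{w(\operatorname{supp}\xi):\xi\text{ satisfies (6)}\}$.*

*Proof.* We specify the production and inventory variables that are *permitted*. These have unit cost zero. All others are *prohibited* and have unit cost $H$.

Reserve periods $4i-3,\dots,4i$ for row $i$. If a variable $v$ has coefficient $+1$ in this row, assign it periods $4i-3$ and $4i-2$. If its coefficient is $-1$, assign it periods $4i-2$ and $4i-1$. List all periods assigned to $v$ as $t_1<\dots<t_{2a}$, and put $t_{2a+1}=4i$, where $i$ is its last row.

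The item representing the class of $v$ receives one return in each of $t_1,t_3,\dots,t_{2a-1}$. It has unit demand in these periods and in $t_{2a+1}$. We permit:

- remanufacturing in $t_1,\dots,t_{2a}$;
- manufacturing in $t_1$, with setup cost $w_v$, and in $t_{2a+1}$;
- inventory of returns for $t_{2l-1}\le t<t_{2l}$, $l\in[a]$;
- serviceable inventory for $t_{2l}\le t<t_{2l+1}$, $l\in[a]$.

Variables in one class occupy disjoint time intervals, and no inventory is permitted between those intervals.

Suppose that all prohibited variables are zero, and let $\xi_v$ be the quantity manufactured in $t_1$. The balances (2) force remanufacturing of $1-\xi_v$ in $t_1$, of $\xi_v$ in $t_2$, of $1-\xi_v$ in $t_3$, and so on. They finally force manufacturing of $1-\xi_v$ in $t_{2a+1}$. These quantities are feasible for the item exactly when $0\le\xi_v\le1$.

The last item has return and demand $C-e_i-n_i^-$ in period $4i-2$, for every row $i$. We permit only its remanufacturing in these periods. Constraint (4) in period $4i-2$ then reads

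$$\sum_{v:E_{iv}=1}\xi_v+\sum_{v:E_{iv}=-1}(1-\xi_v)+C-e_i-n_i^-\le C,$$

which is row $i$ of (6). The loads in periods $4i-3$ and $4i-1$ are at most $n_i^+$ and $n_i^-$, and all remaining loads are zero. Opening setups exactly where production is positive proves (i) and (ii).

For (iii), take any plan and fix its setups. Minimize the sum of the prohibited variables over the resulting polytope. If the minimum is zero, we obtain a solution of (6) whose support has been paid for by these setups.

Otherwise, consider an optimal vertex. The constraints, including nonnegativity, have integer right-hand sides and $4kT$ columns. Each column has at most five nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, the positive minimum is at least $3^{-4kT}$. The original plan therefore costs at least $\sum_v w_v$. In both cases, its cost is at least the minimum in (iii). ∎

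## 4. Constructing a large gap

A *monotone circuit* is an ordered list of nodes, the last of which is the output. A node is an input, a constant, or an AND or OR gate with one or two distinct earlier predecessors. Larger conjunctions and disjunctions are implemented by balanced binary trees. A set of inputs is *accepted* if setting exactly these inputs to one makes the output one.

**Definition 1.** A *certificate* is a set of nodes that contains the output and no constant zero, all predecessors of each of its AND gates, and at least one predecessor of each of its OR gates.

The inputs in a certificate form an accepted set. Conversely, tracing back from a true output gives a certificate consisting of true nodes.

We associate the following inequalities with a circuit:

$$\begin{aligned}
\xi_g&\le\xi_a&&\text{for each predecessor }a\text{ of an AND gate }g,\\
\xi_g&\le\textstyle\sum_{a\text{ predecessor of }g}\xi_a&&\text{for each OR gate }g,\\
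\xi_g&\le0&&\text{for each constant zero }g,\\
-\xi_{\rm out}&\le-1.
\end{aligned}\tag{7}$$

The indicator vector of a certificate satisfies (7). The support of every nonnegative solution is a certificate.

We use the following form of the expander theorem of Guruswami et al. (2009).

**Expander theorem.** *For every $\theta>0$ there is a constant $c_0$ with the following property. For $n\ge2$ and $2\le L\le2^n$, there are integers $D\le n^{c_0}$ and $M\le D^2L^{1+\theta}$, and sets $\Gamma(z)\subseteq[M]$ of size at most $D$ for $z\in\{0,1\}^n$, such that*

$$\Big|\bigcup_{z\in X}\Gamma(z)\Big|\ge\tfrac34D|X|\qquad\text{whenever }|X|\le L.\tag{8}$$

*Each $\Gamma(z)$ is computable in time polynomial in $n$.*

### 4.1. Recovering a witness without negations

A *block* consists of $2n$ signals $\rho_{l,\beta}$, where $l\in[n]$ and $\beta\in\{0,1\}$. The block $\operatorname{enc}(z)$ has $\rho_{l,\beta}=1$ exactly when $z_l=\beta$.

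A *test* is a monotone circuit $V$ whose inputs are a block and a possibly empty set of *side inputs*. A certificate of $V$ is *for $z$* if all its block inputs are true in $\operatorname{enc}(z)$.

A test may accept a block in which both signals of some bit are true. The next proposition makes it expensive to exploit this.

**Proposition 3.** *For every $\theta\in(0,1)$ there is a constant $c$ with the following property. Given a test $V$ with $n$ sufficiently large, we can construct in polynomial time a monotone circuit $F$ and integers $A,B$. The inputs of $F$ are the side inputs of $V$ and a new set $Y$, and*

$$n\le B\le n^c,\qquad 2\le A\le B^\theta,\qquad |Y|\le B^{1+\theta}.$$

*Moreover:*

(i) *If $P$ is a certificate of $V$ for some $z$, then $F$ has a certificate with at most $n^c|P|$ nodes, at most $A$ inputs from $Y$, and the same side inputs as $P$.*

(ii) *If $F$ accepts a set $W$ with $|W\cap Y|<B$, then $V$ accepts $\operatorname{enc}(z)$, for some $z$, together with the side inputs in $W$.*

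(iii) *$F$ accepts $Y$.*

*Proof.* Apply the expander theorem with parameter $\theta/2$ and $L=2n^\kappa$, where $\kappa$ is an integer satisfying $\kappa\theta\ge4c_0+4$. Put

$$Y=\{Y_{i,\mu}:i\in[n],\ \mu\in[M]\},\qquad A=nD,\qquad B=Dn^\kappa.$$

Then $A\le n^{c_0+1}\le B^\theta$ and $|Y|\le4n^{2c_0+1+\kappa(1+\theta/2)}\le B^{1+\theta}$. Also, $M\ge B$ by (8).

Choose a prime $q$ with $n^2L^2<q\le2n^2L^2$. For $\alpha\in\mathbb F_q$, define

$$\varphi_\alpha(z)=\sum_{l=1}^n z_l\alpha^{l-1}\in\mathbb F_q.$$

For each $\mu\in[M]$, construct a monotone circuit $N_\mu$ of polynomial size such that

$$N_\mu(\operatorname{enc}(z))=1\iff\mu\notin\Gamma(z).$$

To do so, take a Boolean circuit for this condition and compute every gate together with its complement, using De Morgan's laws (Goldschlager, 1977).

*Construction.* For each $\alpha$, we build a circuit $F_\alpha$ with a block $\rho^{i,u}$ for every stage $i=0,\dots,n$ and every $u\in\mathbb F_q$. Write $\operatorname{on}(\rho)=\rho_{1,0}\vee\rho_{1,1}$. At stage zero, set $\rho^{0,0}=\operatorname{enc}(0^n)$ and set all other blocks to zero.

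For $i\ge1$ and $\beta\in\{0,1\}$, obtain the *candidate* $\tilde\rho^{i,u,\beta}$ from $\rho^{i-1,u}$ by replacing the two signals of bit $i$ with the constants encoding $\beta$. Define

$$g^{i,u,\beta}=\operatorname{on}(\rho^{i-1,u})\wedge\bigwedge_{\mu\in[M]}\left(Y_{i,\mu}\vee N_\mu(\tilde\rho^{i,u,\beta})\right),\tag{9}$$

$$\rho^{i,v}=\bigvee_{(u,\beta):\,u+\beta\alpha^{i-1}=v}\left(g^{i,u,\beta}\wedge\tilde\rho^{i,u,\beta}\right),\tag{10}$$

where (10) is applied to each signal. Finally, put

$$F_\alpha=\bigvee_{u}\left(\operatorname{on}(\rho^{n,u})\wedge V(\rho^{n,u})\right),\qquad F=\Big(\bigwedge_\alpha F_\alpha\Big)\vee\Big(\bigwedge_{i,\mu}Y_{i,\mu}\Big).$$

The $q^2$ copies of $V$ share their side inputs. The number of nodes outside these copies is polynomial in $n$, with exponent depending only on $\theta$. Property (iii) is immediate.

*Proof of (i).* Let $z^{(i)}=z_1\cdots z_i0^{n-i}$. Set to one the side inputs of $P$ and the inputs $Y_{i,\mu}$ with $\mu\in\Gamma(z^{(i)})$. There are at most $A$ of the latter. We claim that, for every $\alpha$ and $i$,

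$$\rho^{i,\varphi_\alpha(z^{(i)})}\ge\operatorname{enc}(z^{(i)}).$$

This holds for $i=0$. If it holds for $i-1$, the candidate with $u=\varphi_\alpha(z^{(i-1)})$ and $\beta=z_i$ dominates $\operatorname{enc}(z^{(i)})$. By monotonicity, $N_\mu$ is true on this candidate for all $\mu\notin\Gamma(z^{(i)})$. For every other $\mu$, the input $Y_{i,\mu}$ is true. Thus (9) is true, and (10) proves the claim.

Every $F_\alpha$ is therefore true. Trace back from the output through $\bigwedge_\alpha F_\alpha$. For each $\alpha$, choose the copy of $V$ at $u=\varphi_\alpha(z)$ and take the nodes of $P$ in that copy. This gives the required certificate when $c$ is large enough.

*Proof of (ii).* Put $S_0=\{0^n\}$ and

$$S_i=\{z\in\{0,1\}^i\times\{0\}^{n-i}:Y_{i,\mu}\in W\text{ for all }\mu\in\Gamma(z)\}.$$

If $S_i$ had $L$ members, (8) would give $|W\cap Y|\ge3DL/4\ge B$. Hence $|S_i|<L$ for all $i$.

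Two distinct strings have the same value under $\varphi_\alpha$ for at most $n-1$ choices of $\alpha$. There are fewer than $nL^2$ pairs lying in a common $S_i$. Since $q>n^2L^2$, some $\varphi_\alpha$ is injective on every $S_i$. Fix this $\alpha$.

We claim that every block $\rho^{i,v}$ is either zero or equal to $\operatorname{enc}(z)$ for some $z\in S_i$ with $\varphi_\alpha(z)=v$. This holds at stage zero. Assume it at stage $i-1$.

A zero block contributes nothing to (10). A candidate obtained from a nonzero block encodes a string $z$ exactly, and it passes (9) exactly when $z\in S_i$. It then contributes to the block indexed by $\varphi_\alpha(z)$. By injectivity, no block receives two different strings. This proves the claim.

As $|W\cap Y|<B\le|Y|$, the conjunction of all inputs in $Y$ is false. Thus $F_\alpha$ is true, and $V$ accepts a nonzero block of stage $n$. By the claim, this block is $\operatorname{enc}(z)$ for some $z$. ∎

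### 4.2. Composition and compression

Put $F^{(1)}=F$. Obtain $F^{(s+1)}$ from $F$ by replacing each input in $Y$ with the output of a fresh copy of $F^{(s)}$. Each copy of $F$ has its own side inputs. The remaining inputs of type $Y$ are called *leaves*.

Composition raises $A$ and $B$ to the power $s$, while the internal size of a certificate of $F$ enters only once. For large $s$, we can therefore charge for every node and keep almost the whole gap. Cheap solutions are then sparse, and few equations suffice to check them.

**Proposition 4.** *Fix $\theta\in(0,1)$ and a family of tests $V$ of size polynomial in $n$. For sufficiently large $n$, we can construct in polynomial time an integer $G$ and a system $E\xi=e$ with entries in $\{0,\pm1\}$ and at most $G^{1+2\theta}/8$ equations. Here $n\le G^\theta$ and $G\le n^{c_*}$, where the integer $c_*$ depends only on $\theta$. Some variables are designated as copies of side inputs, and:*

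(i) *If $P$ is a certificate of $V$ for some $z$ and $|P|\le n^4$, there is a binary solution with at most $G^{2\theta}$ ones. For some $1\le\lambda\le G^{2\theta}$, each side input in $P$ has exactly $\lambda$ copies equal to one, and the other side inputs have none.*

(ii) *If $\xi\ge0$ is a solution with fewer than $G$ nonzero entries, then $V$ accepts $\operatorname{enc}(z)$, for some $z$, together with the side inputs that have a nonzero copy.*

(iii) *The system has a binary solution.*

*Proof.* Apply Proposition 3, and take $s=\lceil(c+5)/\theta\rceil$ and $G=B^s$. Then $n^{c+5}\le G^\theta$, $A^s\le G^\theta$ and $G\le n^{cs}$.

In $F^{(s)}$, route the outgoing wires of each node through a balanced binary tree of one-input gates, so that every node has at most two successors. Certificates grow by a factor $O(\log n)$.

Write (7) for this circuit and add two nonnegative slack variables to each row. Call the resulting system $E'\xi=e'$. The indicator of a certificate has slack 0, 1 or 2 in each row, so it extends to a binary solution. Each variable occurs in at most five rows, and rows containing no node of the certificate have zero slack. The extension therefore increases the support by a factor of at most 11.

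Each row shares a variable with at most 12 other rows. Colour the rows with 13 colours so that rows of one colour share no variable.

Label the rows by distinct binary strings of a common length $O(\log n)$, long enough that there are at least $5G$ strings. Apply the expander theorem to these strings with $L=5G$, obtaining sets $\Gamma'(\cdot)\subseteq[M']$. For every colour and every $\mu\in[M']$, add together the equations of that colour whose set $\Gamma'$ contains $\mu$. These sums form $E\xi=e$.

The colouring keeps the entries of $E$ in $\{0,\pm1\}$. The same holds for $e$, since $e'$ has only one nonzero entry. For large $n$, the number of equations is at most

$$13M'\le(\log n)^{O(1)}(5G)^{1+\theta}\le G^{1+2\theta}/8.$$

Every solution of $E'\xi=e'$ solves $E\xi=e$. Thus Proposition 3(iii) implies (iii).

For (i), use the certificate from Proposition 3(i) in the top copy of $F$. Use the same certificate recursively in every copy whose output it requires. The number of copies used is

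$$\lambda\le1+A+\dots+A^{s-1}\le A^s\le G^\theta.$$

They contain at most $n^{c+4}A^s\le G^{2\theta}/n$ certificate nodes. Including the added gates and slacks leaves at most $G^{2\theta}$ ones for large $n$. The side inputs are as stated.

For (ii), the residual $E'\xi-e'$ has at most $5G$ nonzero entries. We show that it vanishes, using the unique-neighbour argument for expander codes (Sipser and Spielman, 1996). Suppose that the set $X$ of rows of some colour with nonzero residual is nonempty. If every element of $\bigcup_{i\in X}\Gamma'(i)$ belonged to at least two of these sets, the union would violate (8). Hence some equation of $E\xi=e$ contains exactly one nonzero residual, a contradiction.

It follows that the nonzero nodes form a certificate of $F^{(s)}$. Suppose that the conclusion of (ii) fails. By monotonicity and Proposition 3(ii), each copy of $F$ with nonzero output has at least $B$ nonzero inputs of type $Y$. There are then at least $B^s=G$ nonzero leaves, a contradiction. ∎

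## 5. Hardness of approximation for BB-ELSRs

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. It is NP-hard to approximate the optimal value of BB-ELSRs within either of the following factors:*

(a) *$T^{1-\varepsilon}$, even if each item has at most one positive setup cost;*

(b) *$\max\{\nu^{1-\varepsilon},k^{1/\varepsilon}\}$, even if $C=2$ and all demands and returns belong to $\{0,1,2\}$.*

*In both cases, setup costs belong to $\{0,1\}$ and unit costs belong to $\{0,H\}$, where $H$ has polynomially many bits.*

*Proof.* Take a 3-SAT formula with $n$ variables and distinct clauses. By adding unused variables, we may assume that $n$ is large. Replacing its literals by the signals of a block gives a test $V$ with no side inputs and at most $n^4$ nodes. This test accepts $\operatorname{enc}(z)$ exactly when $z$ satisfies the formula. Put $\theta=\varepsilon/5$.

(a) Apply Proposition 4 and write each equation as two inequalities. Apply Proposition 2 with unit weights, one variable per class, and $T\le G^{1+2\theta}$. If the formula is satisfiable, then $Z\le G^{2\theta}$. Otherwise, $Z\ge G$. Since $(1+2\theta)(1-5\theta)\le1-3\theta$, we have

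$$G/T^{1-\varepsilon}\ge G^{3\theta}\ge2G^{2\theta}.\tag{11}$$

An approximation within $T^{1-\varepsilon}$ distinguishes the two cases.

(b) Use (7) for $F^{(s)}$, where the constant $s$ is chosen below. Give the leaves weight one and all other nodes weight zero. By Proposition 3 and induction on $s$, the minimum weight is at most $A^s$ if the formula is satisfiable, and at least $B^s$ otherwise. The ratio is at least $B^{s(1-\theta)}$. This exceeds $\nu^{1-\varepsilon}$, because $\nu\le B^{s(1+\theta)}$.

Let $S$ be the size of $F$. Order $F^{(s)}$ recursively, listing each substituted copy in full at the position of the input it replaces. Call a node *live* from its own position to that of its last successor. At any position, the live nodes belong to at most $s$ unfinished copies of $F$, one at each level. Here the output of a finished copy counts as a node of its parent.

List the rows of (7) in the same order. At most $sS$ spans contain any row, so interval colouring partitions the variables into at most $sS$ classes with disjoint spans. Proposition 2 applies with $C=2$ and $k\le sS+1$. Its demands and returns belong to $\{0,1,2\}$.

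Finally, $S$ is polynomial in $n$ and independent of $s$, while $B\ge n$. A sufficiently large constant $s$ therefore gives $B^{s(1-\theta)}>k^{1/\varepsilon}$ for all large $n$. ∎

By Proposition 1, the exponents of $T$ and $\nu$ cannot be improved for the stated classes unless P = NP. The intermediate problems in the proof give a further result.

**Corollary 1.** *For every $\varepsilon>0$, it is NP-hard to approximate:*

(i) *the smallest accepted set of a monotone circuit with $n$ inputs within $n^{1-\varepsilon}$;*

(ii) *the smallest support of a nonnegative solution of $m$ linear equations within $m^{1-\varepsilon}$, even for feasible systems with all data in $\{0,\pm1\}$.*

Both exponents are optimal. Taking all inputs gives a factor $n$ in (i), unless the empty set is accepted. A basic feasible solution gives a factor $m$ in (ii).

## 6. Extended reformulations for BB-ELSRs

Unless P = NP, Theorem 1 limits every lower bound computable in polynomial time. We now give an unconditional result, which also covers reformulations that are hard to construct.

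**Definition 2.** Fix the demands, returns and capacity. A *reformulation* is a polyhedron, possibly with additional variables, whose projection contains every plan with zero final inventories. Its *size* is the number of its defining inequalities. For given costs, $Z^{LP}$ is the infimum of (1) over this polyhedron.

The polyhedron may depend arbitrarily on the fixed data, but not on the costs. The definition includes the facility location and shortest path reformulations, strengthened by any fixed collection of valid inequalities.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. A function on a Boolean cube is a *conical $\Delta$-junta* if it is a sum of nonnegative functions, each depending on at most $\Delta$ coordinates. We need two published results.

**Parity theorem** (Grigoriev, 2001; Schoenebeck, 2008). *There is $\delta>0$ such that, for all large $n_0$, some unsatisfiable system of $m_0=O(n_0)$ parity equations on $n_0$ bits, with three distinct bits per equation, has the following property. There is a linear functional $\widetilde{\mathbb E}$ with $\widetilde{\mathbb E}1=1$ that is nonnegative on conical $\delta n_0$-juntas and zero on the violation indicator of each equation.*

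**Lifting theorem** (Kothari et al., 2017, in a weakened form). *There are constants $c_1,c_2>0$ and functions $g_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. Let $f:\{0,1\}^N\to\mathbb R_+$ have degree at most three and mean one. Suppose that $b\ge c_1\log N$, that $\Delta\ge c_1$, and that $f+1/N$ is not a conical $\Delta$-junta. Then the matrix*

$$\big(f(g_b(u_1,z_1),\dots,g_b(u_N,z_N))\big)_{u,z}$$

*has nonnegative rank at least $2^{c_2\Delta}$.*

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for infinitely many $T$, there are demands, returns and a constant capacity for at most $T^{1/\gamma}$ items with the following property. Every reformulation of size at most $2^{T^\gamma}$ satisfies*

$$Z^{LP}<Z/T^{1-\varepsilon}$$

*for some costs of polynomial encoding length, with $Z>0$ and at most one positive setup cost per item.*

*Proof.* Put $\theta=\varepsilon/5$ and take $c_*$ from Proposition 4. Take a system from the parity theorem, and let $\operatorname{viol}$ count its violated equations. Set

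$$N=n_0^{2c_*+2},\qquad b=\lceil c_1\log N\rceil,\qquad n=n_0b.$$

View $z\in\{0,1\}^n$ as $n_0$ words of length $b$. For an equation $l$, let $z|_l$ consist of the three words indexed by its variables.

*The instance.* Introduce a side input $U_{l,v}$ for every equation $l$ and every $v\in\{0,1\}^{3b}$. Let $Q_{l,v}$ be the conjunction of the $3b$ block signals expressing $z|_l=v$. Define

$$V=\bigwedge_l\bigvee_v(U_{l,v}\wedge Q_{l,v}).$$

This test has polynomial size. For every $z$, it has a certificate with $O(m_0b)=O(n)$ nodes whose side inputs are exactly the $U_{l,z|_l}$.

Apply Proposition 4, followed by Proposition 2 with one variable per class and $T=\lfloor G^{1+2\theta}\rfloor$. This fixes the demands, returns and capacity. For large $n_0$, we have $n\le n_0^2$, and hence $N>m_0G$.

*The costs.* For $u\in(\{0,1\}^b)^{n_0}$, write $g(u,z)=(g_b(u_i,z_i))_{i\in[n_0]}$. Call $U_{l,v}$ *bad for $u$* if $z|_l=v$ makes $g(u,z)$ violate equation $l$. Give copies of bad side inputs weight $1+G$, and give all other variables weight one.

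For every $u$, the optimal value is at least $G$. Indeed, a solution of smaller weight would have fewer than $G$ nonzero entries and no nonzero copy of a bad input. Proposition 4(ii) would then give a string $z$ for which $g(u,z)$ satisfies every parity equation, which is impossible.

For every $z$, Propositions 4(i) and 2(ii) give a plan independent of $u$. Its cost under $u$ is

$$a_z+G\lambda_z\operatorname{viol}(g(u,z)),\qquad 0\le a_z\le G^{2\theta},\quad1\le\lambda_z\le G^{2\theta}.\tag{12}$$

*The factorization.* Suppose that a reformulation of size $R$ satisfies $Z^{LP}\ge Z/T^{1-\varepsilon}$ for every $u$. By (11), each of these objectives is at least $2G^{2\theta}$ on the reformulation.

We apply the argument of Yannakakis (1991), as extended to approximation by Braun et al. (2015). By Farkas' lemma, each objective minus $2G^{2\theta}$ agrees on the reformulation with a nonnegative combination of its $R$ slacks and the constant one. Evaluate these identities at a fixed lift of each plan in (12). The matrix with entries

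$$G\lambda_z\big(\operatorname{viol}(g(u,z))-\eta_z\big),\qquad\text{where }\eta_z=\frac{2G^{2\theta}-a_z}{G\lambda_z}\ge\frac1G,$$

then has nonnegative rank at most $R+1$. Divide column $z$ by $G\lambda_z$ and add the nonnegative constant $\eta_z-1/G$ to it. We conclude that

$$\big(\operatorname{viol}(g(u,z))-1/G\big)_{u,z}\tag{13}$$

has nonnegative rank at most $R+2$.

*The lower bound.* Consider

$$f=\frac{\operatorname{viol}-1/G}{m_0/2-1/G}$$

as a function of $N$ bits that ignores all but the first $n_0$. It is nonnegative, has degree at most three, and has mean one. Since $N>m_0G$,

$$\widetilde{\mathbb E}(f+1/N)=-\frac1{Gm_0/2-1}+\frac1N<0.$$

Thus $f+1/N$ is not a conical $\delta n_0$-junta. The ignored bits do not affect this conclusion, because they can be fixed in any proposed representation.

The matrix in the lifting theorem is a positive multiple of (13), with rows and columns repeated. Hence $R+2\ge2^{c_2\delta n_0}$. Both $T$ and $k$ are bounded by polynomials in $n_0$, and $T\ge n_0$. A sufficiently small $\gamma>0$ completes the proof. ∎

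## 7. Conclusions and future research

Sharing a remanufacturing resource allows production plans to represent arbitrary systems of the form (6). With general costs, this rules out a guarantee of $T^{1-\varepsilon}$ for polynomial algorithms unless P = NP. It rules out the same guarantee for compact cost-independent reformulations unconditionally. These are worst-case statements, and they do not conflict with the usefulness of valid inequalities on practical data.

Three questions remain open. First, our lot-sizing instances use large, time-varying unit costs, so the results do not cover polynomially bounded data without explicit prohibitions, or time-invariant costs. Second, Theorem 1 does not exclude an approximation scheme for each fixed number of items. Third, when items may have many positive setup costs, the best factor in terms of the horizon lies between $T^{1-\varepsilon}$ and $2T(T+1)$.
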